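# Global Efficiency of the Highly Adaptive Lasso: The Sharp Threshold 1/3 and the Price of Targeting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study plug-in estimation of smooth features of a regression function with finite sectional variation norm, for a bounded outcome and an arbitrary covariate distribution. The undersmoothed Highly Adaptive Lasso Minimum Loss Estimator (HAL-MLE) and its targeted version (van der Laan, 2019) aim at one fit that is efficient for all such features. We determine how far this aim can be achieved. Grade a target parameter by the regularity $\gamma\in(0,1]$ of its gradient, on the interpolation scale between $L^2$ and finite sectional variation. An estimator that is efficient for all parameters of regularity $\gamma$ exists if and only if $\gamma>1/3$. The least squares or logistic HAL-MLE with variation bound $n^{1/4}$, up to a logarithmic factor, is such an estimator in every dimension, with no condition on the selected basis functions. A constant variation bound has threshold $1/2$. Between these two choices, the HAL-MLE attains the best possible trade-off between rate of convergence and range of efficiency. For squared error loss, we also show that the constraint defining the targeted HAL-MLE is either asymptotically unnecessary or destroys efficiency for every parameter of regularity above $1/3$ whose gradient is not orthogonal to that of the target. A modified targeting step removes this defect.

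**Key words:** Asymptotic efficiency, bias, canonical gradient, Gaussian coupling, Highly Adaptive Lasso, lower bound, plug-in estimator, sectional variation norm, targeted minimum loss estimation, undersmoothing.

## 1 Introduction

We consider a regression function on a $d$-dimensional cube that is only assumed to have finite sectional variation norm. The HAL-MLE minimizes the empirical risk subject to a bound $C$ on this norm (Benkeser and van der Laan, 2016; van der Laan, 2017). For a large enough constant $C$, it converges in $L^2$ at rate $n^{-1/3}$ up to logarithms (Bibaut and van der Laan, 2019; Fang et al., 2021). A parametric maximum likelihood estimator can be plugged into any smooth parameter, and the result is efficient. It is natural to ask whether the HAL-MLE, or any estimator in this model, has the same global efficiency.

The available answers are conditional. Van der Laan et al. (2023) prove efficiency under an undersmoothing criterion, assuming that the basis functions selected by the fit approximate the gradient of the parameter fast enough. Qiu et al. (2021) assume that the gradient has finite variation norm. García Meixide et al. (2026) treat principal component versions of the estimator. Van der Laan (2019) adds the efficient influence curve equation of one chosen parameter as a constraint, and argues that the resulting targeted HAL-MLE (T-HAL-MLE) stays efficient for all other parameters. That result keeps $C$ bounded. It assumes the approximation condition, and it assumes that the constraint has a negligible effect on the other score equations. On the negative side, Bickel and Ritov (2003) showed that a rate-optimal density estimator cannot have the plug-in property for the class of all bounded integrands. Their result leaves room for estimators that give up some rate.

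In this article we find the exact range of global efficiency. We say that a gradient has regularity $\gamma$ if it is within $O(t^\gamma)$ in $L^2$ of a function with variation norm $O(t^{\gamma-1})$, for all small $t$. Our results for the HAL-MLE are as follows, with logarithms omitted from the first two rates.

| Bound $C$ | $L^2$-rate | Efficient for all parameters of regularity above |
|---|---|---|
| large constant | $n^{-1/3}$ | $1/2$ |
| $n^a$, $0<a<1/4$ | $n^{-(1-a)/3}$ | $(1-a)/(2+a)$ |
| $n^{1/4}/(\log n)^{d+4}$ | $o(n^{-1/4})$ | $1/3$ |

In the first two rows, no estimator with the stated rate has a lower threshold. In the last row the limit is absolute: no estimator at all is efficient for every parameter of regularity $1/3$. Thus undersmoothing extends the range of efficiency only if $C$ grows like a power of $n$, and it then achieves everything that is possible on this scale.

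Rougher parameters call for targeting. We show that the T-HAL-MLE removes the error of its target by passing it on to other parameters. We then construct a version that is efficient for finitely many targets with arbitrary bounded gradients and for all parameters of regularity above $1/3$.

The usual analysis combines approximate score equations with the $L^2$-rate of the fit (Shen, 1997; Nickl, 2007). It stops at regularity $1/2$ for every $C$. To go further one must bound the bias of the fit. This is classical for linear smoothers (Newey, 1994), but these cannot converge faster than $n^{-1/4}$ uniformly over a variation ball (Donoho and Johnstone, 1998). Our main step is a bias bound for the nonlinear HAL-MLE. With $C$ near $n^{1/4}$, the fit equals the truth plus a symmetric noise term, up to an error $n^{-3/8+o(1)}$.

Several ingredients come from earlier work. Gaussian concentration for convex least squares is used by Chatterjee (2014) and Kur et al. (2023). The dyadic factorization of orthants is standard in discrepancy theory (Matoušek et al., 2020). Skewed noise is handled by a coupling of the type of Komlós et al. (1975), which we derive by the martingale embedding method of Eldan et al. (2020). The lower bound is related in spirit to the bias-variance inequalities of Derumigny and Schmidt-Hieber (2023). Constrained targeting is also studied by Cai et al. (2024), and the idea of preserving the scores of an initial fit while targeting appears in Pimentel et al. (2025).

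Section 2 sets up the problem, and Section 3 gives two lemmas on noise vectors. Section 4 proves the bias bound. Section 5 derives global efficiency, and Section 6 proves that the thresholds are sharp. Section 7 treats targeting, and Section 8 is a discussion. The coupling is proved in the Appendix.

## 2 The estimation problem and the scale of target parameters

### 2.1 Model, loss function and HAL-MLE

Let $O_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with law $P_0$ on $[0,1]^d\times[0,1]$, and let $P_n$ be the empirical measure. Write $Pf=\int f\,dP$ and $\|f\|_{P_0}^2=P_0f^2$. Put $\bar Q_0(X)=E_0(Y\mid X)$ and $\varepsilon=Y-\bar Q_0(X)$.

**Sectional variation norm.** Let $\phi_u(x)=I(x\ge u)$ for $u\in[0,1]^d$. The cadlag functions with finite sectional variation norm are the functions $f=\int\phi_u\,d\nu(u)$ with $\nu$ a finite signed measure. The norm $\|f\|_v$ is the total variation of $\nu$ (Gill et al., 1995). We have $\|f\|_\infty\le\|f\|_v$, and these functions are dense among the square integrable functions of $X$.

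**Model and loss.** Fix a twice continuously differentiable $m:\mathbb R\to\mathbb R$ with $0<m'\le1$ whose range contains $(0,1)$. The model $\mathcal M$ consists of all $P_0$ such that $\bar Q_0=m(Q_0)$ with $\|Q_0\|_v<\infty$. Nothing else is assumed about the law of $X$ or of $Y$ given $X$. With $\Lambda'=m$, the loss is
$$L(Q)(O)=\Lambda(Q(X))-YQ(X).$$
The choice $m(q)=q$ gives squared error loss, and $m=\mathrm{expit}$ gives logistic loss.

**HAL-MLE.** Let $Q_n^C$ be any minimizer of $P_nL(Q)$ over $\|Q\|_v\le C$. It can be computed by a lasso with knots in the product grid generated by $0$ and the observed coordinates (Fang et al., 2021). For any $Q$, let $\bar Q$ denote $m(Q)$ truncated to $[-1,2]$. The truncation has no effect for logistic loss.

**Notation.** We identify a function with the vector of its values on the sample. For vectors in $\mathbb R^n$, $|a|$ is the Euclidean norm, and
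$$\langle a,b\rangle=\frac1n\sum_ia_ib_i,\qquad \|a\|_n^2=\langle a,a\rangle,\qquad \|a\|_\phi=\max_u|\langle a,\phi_u\rangle| .$$
Under $P_n$, products and absolute values are taken pointwise. We have $\sup_{\|f\|_v\le C}\langle a,f\rangle=C\|a\|_\phi$.

Throughout, $V$ is an upper bound on $\|Q_0\|_v$ and $n$ is large. Constants in $\lesssim$ depend only on $d$, $m$ and $V$, and in Section 6 on $\gamma$. Define
$$\ell_n=(\log n)^{d+3},\qquad C_n^{\max}=\frac{n^{1/4}}{(\log n)^{d+4}},\qquad \delta(C)=\Big(\frac{\ell_nC}{n}\Big)^{1/3},\qquad \lambda(C)=\frac{\delta(C)^2}{C}=\frac{\ell_n}{n\,\delta(C)} .$$
For $1\le C\le C_n^{\max}$ we have $C\delta(C)\le1$, and
$$\delta(C)^2=o(n^{-1/2}),\qquad C\ell_n/n=\delta(C)^3\le\lambda(C).\tag{1}$$

### 2.2 Target parameters and their regularity

As in the running example of van der Laan (2019), we treat the law of $X$ as given when defining a parameter. We call $\Psi$ *smooth at $P_0$ with gradient $h$* if, for some constant $M$, we have $\|h\|_\infty\le M$ and
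$$|\Psi(\bar Q)-\Psi(\bar Q_0)-P_0h(\bar Q-\bar Q_0)|\le M\|\bar Q-\bar Q_0\|_{P_0}^2$$
for all $\bar Q$ with values in $[-1,2]$. Examples are $P_0h\bar Q$ for bounded $h$, and $P_0\bar Q^2$.

The canonical gradient of $\Psi$ is $D^*=h(X)(Y-\bar Q_0(X))$. An estimator $\bar Q_n$ is *efficient for $\Psi$* if
$$\Psi(\bar Q_n)-\Psi(\bar Q_0)=P_nD^*+o_P(n^{-1/2}).$$

**Regularity.** We say that $h$, and a smooth $\Psi$ with gradient $h$, have *regularity* $\gamma\in(0,1]$ if, for some constant $M$,
$$\inf_f\big\{\|h-f\|_{P_0}+t\|f\|_v\big\}\le Mt^\gamma\qquad\text{for }0<t\le1.\tag{2}$$
This is the real interpolation scale between $L^2(P_0)$ and the variation norm. The condition weakens as $\gamma$ decreases, and functions of finite variation norm have regularity $1$.

A Hölder function of order $s<d$ has regularity $s/d$ under every $P_0$. Indeed, smoothing an extension of it with a higher order kernel of bandwidth $\eta$ gives uniform error $O(\eta^s)$. All derivatives of order at most $d$ are then $O(\eta^{s-d})$, and we take $\eta=t^{1/d}$.

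### 2.3 An example: the treatment specific mean

Let $X=(A,W)$ with $A\in\{0,1\}$, and let $g_0(W)=P_0(A=1\mid W)$ be bounded away from zero. The parameter $E_0\bar Q(1,W)$ is linear with gradient $A/g_0(W)$. Multiplying a function of $W$ by $I(A\ge1)$ does not increase either norm in (2). The parameter therefore has at least the regularity of $1/g_0$ as a function of $W$.

## 3 Noise vectors and the sectional variation norm

In this section we condition on $X_1,\dots,X_n$. All bounds are uniform in these points.

Call a random $\xi\in\mathbb R^n$ *sub-Gaussian* if $Ee^{a\cdot\xi}\le e^{c|a|^2}$ for all $a$, with $c\lesssim1$. For each fixed $a$ we then have
$$|a\cdot\xi|\le2|a|\log n\tag{3}$$
*with overwhelming probability*, meaning that the failure probability is smaller than any power of $1/n$. The vector $\varepsilon$ is sub-Gaussian by Hoeffding's lemma.

A real function $G$ of a standard Gaussian vector with Lipschitz constant $c$ satisfies $Ee^{G-EG}\le e^{c^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Hence the image of a standard Gaussian vector under an *odd* map with Lipschitz constant $\lesssim1$ is sub-Gaussian.

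**Dyadic factorization.** Rank the sample in each coordinate, breaking ties arbitrarily. Consider all products of dyadic intervals of ranks that contain a sample point, and put $K=(\lceil\log_2n\rceil+1)^d$. Each sample point lies in $K$ of these boxes, so there are $p\le nK$ boxes. On the sample, each set $\{x\ge u\}$ is a disjoint union of at most $K$ boxes. Thus the $p\times n$ incidence matrix $\Gamma$ satisfies
$$|\Gamma e_i|^2=K,\qquad \phi_u=\Gamma^\top\theta_u\ \text{ with }\ |\theta_u|^2\le K.\tag{4}$$
There are at most $(n+1)^d$ distinct vectors $\phi_u$.

**Lemma 1** *For every $t>0$ there is a symmetric matrix $0\preceq S_t\preceq I$, depending only on the $X_i$, with the following property. For each sub-Gaussian $\xi$, with overwhelming probability,*
$$\|S_t\xi\|_\infty\le t,\qquad \|(I-S_t)\xi\|_\phi\le\frac{\ell_n}{nt}.$$
*On this event, $|\langle\xi,f\rangle|\le tP_n|f|+\ell_n\|f\|_v/(nt)$ for all $f$.*

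**Proof:** Let $T=\Gamma^\top\Gamma$, $\mu=K(\log n)^2/t^2$ and $S_t=T(T+\mu I)^{-1}$. For $x\ge0$ we have $x^2/(x+\mu)^2\le x/(4\mu)$ and $\mu^2x/(x+\mu)^2\le\mu/4$. By (4),
$$|S_te_i|\le\sqrt{\frac K{4\mu}}=\frac t{2\log n},\qquad |(I-S_t)\phi_u|\le\frac{\sqrt{\mu K}}2=\frac{K\log n}{2t}.$$
Apply (3) to these polynomially many vectors, and use $K(\log n)^2\le\ell_n$. □

**Lemma 2** *One can construct $\varepsilon$ jointly with a vector $Z$ of independent variables $Z_i\sim N(0,\mathrm{Var}_0(Y\mid X_i))$ so that $\|\varepsilon-Z\|_\phi\lesssim\ell_n/n$ with probability $1-O(1/\log n)$.*

The proof is in the Appendix. From now on we work on a probability space carrying this coupling.

## 4 Bias of the undersmoothed HAL-MLE

We compare the HAL-MLE with a fit to pure Gaussian noise. When $C$ is large, almost all of the variation budget is spent on the noise, and adding $Q_0$ to the noise fit costs little.

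**Theorem 1**

**Definitions:** *Let $w=m'(Q_0)$. For an integer $R\ge1$, let $F_R$ minimize $\frac12P_nwf^2-\langle Z,f\rangle$ over $\|f\|_v\le R$.*

**Assumption:** *$\|Q_0\|_v\le V$.*

**Conclusion:** *Given the $X_i$, each vector $wF_R$ is symmetric and sub-Gaussian. With probability tending to 1, uniformly in $P_0$, the following hold for all $C\in[V+1,C_n^{\max}]$, with $R=\lfloor C-V\rfloor$:*
$$P_n|Q_n^C-Q_0|+\|m(Q_n^C)-\bar Q_0\|_n\lesssim\delta(C),\tag{5}$$
$$\|Y-m(Q_n^C)\|_\phi+\|\varepsilon-wF_R\|_\phi\lesssim\lambda(C),\tag{6}$$
$$\|m(Q_n^C)-\bar Q_0-wF_R\|_n^2\lesssim\lambda(C).\tag{7}$$

The main assertion is (7). Once the symmetric term is removed, the bound on the squared error drops from $\delta(C)^2$ to $\delta(C)^2/C$.

**Proof:** Let $w_-=\min_{|q|\le V+1}m'(q)>0$. The vector $F_R$ is the unique minimizer of a strictly convex quadratic over a symmetric polytope, so it is an odd function of $Z$. Adding the first order conditions at two inputs $Z,Z'$ gives
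$$w_-|F_R-F_R'|^2\le(Z-Z')\cdot(F_R-F_R').$$
So $F_R$ is Lipschitz in $Z$. The soft-thresholded vectors
$$F_R^t=\mathrm{sign}(F_R)(|F_R|-t)_+$$
are therefore odd and Lipschitz too. Hence $F_R$, $wF_R$, $F_R^t$ and $wF_R^t$ are symmetric and sub-Gaussian.

We work on the event of Lemma 2, intersected with the events of Lemma 1 for $\varepsilon$, $Z$ and all these vectors. Here $R\le n$, and both the thresholds and the indices of $S$ range over the powers of two in $[1/n,1]$.

Fix $C$, and abbreviate $Q_n=Q_n^C$, $F=F_R$, $\delta=\delta(C)$ and $\lambda=\lambda(C)$. Note that $C-V\ge R\ge C/(V+2)$. Taking the index of $S$ in $(\delta/2,\delta]$ gives
$$\max\{|\langle\varepsilon,f\rangle|,|\langle Z,f\rangle|\}\le\delta P_n|f|+2\lambda\|f\|_v\quad\text{for all }f.\tag{8}$$
Let $B(q,q')=\Lambda(q)-\Lambda(q')-m(q')(q-q')$. Since $0<m'\le1$,
$$\tfrac12\{m(q)-m(q')\}^2\le B(q,q')\le\tfrac12(q-q')^2.\tag{9}$$

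*Step 1: rate and scores of the HAL-MLE.* Put $f=Q_n-Q_0$, so that $\|f\|_v\le2C$. The bound on $m'$ and convexity give $B(Q_0+z,Q_0)\ge\frac{w_-}2\min(z^2,|z|)$. Let $x=P_n\min(f^2,|f|)$, so that $P_n|f|\le\sqrt x+x$. From $P_nL(Q_n)\le P_nL(Q_0)$ and (8),
$$\frac{w_-}2x\le P_nB(Q_n,Q_0)\le\langle\varepsilon,f\rangle\le\delta(\sqrt x+x)+4\delta^2 .$$
Hence all four quantities are $\lesssim\delta^2$. With (9), this proves (5).

Let $r=Y-m(Q_n)$. The first order condition for $Q_n$ is $\langle r,Q_n\rangle=C\|r\|_\phi$. Since $m$ is increasing,
$$(C-V)\|r\|_\phi\le\langle r,f\rangle\le\langle\varepsilon,f\rangle\lesssim\delta^2 .\tag{10}$$
This bounds the first term of (6).

*Step 2: the noise fit.* The first order condition for $F$ is
$$\langle Z-wF,F\rangle=R\|Z-wF\|_\phi.\tag{11}$$
By (8), $P_nwF^2+R\|Z-wF\|_\phi=\langle Z,F\rangle\le\delta\|F\|_n+2\delta^2$. Therefore $\|F\|_n\lesssim\delta$ and $\|Z-wF\|_\phi\lesssim\lambda$. Lemma 2 now gives the rest of (6).

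*Step 3: the noise fit has few large values.* Let $t\in[2/n,1]$ be a power of two. By Lemma 1 for $F$ and for $F^t$,
$$\langle F,F^t\rangle=\langle S_{t/2}F,F^t\rangle+\langle F,(I-S_{t/2})F^t\rangle\le\frac t2P_n|F^t|+\frac{2C\ell_n}{nt}.$$
Since $FF^t\ge t|F^t|$ pointwise, it follows that
$$\langle F,F^t\rangle\le4\delta^3/t.\tag{12}$$
On $\{|F|>2t\}$ we have $F^2\le2FF^t$. So $P_nF^2I(|F|>2)\le8\delta^3$ and $P_nF^4I(2t<|F|\le4t)\le128\,t\delta^3$. Sum over $t$, and note that values $|F|\le8/n$ are negligible. This gives
$$P_n\min(F^4,F^2)\lesssim\delta^3.\tag{13}$$

*Step 4: linearizing the link.* Let $t_0$ be the power of two in $(w_-/4,w_-/2]$. Put $\zeta=wF^{t_0}$ and
$$v=wF-(I-S_{t_0})\zeta=w(F-F^{t_0})+S_{t_0}\zeta .$$
By (12), $\|\zeta\|_n^2\lesssim\delta^3$. The first expression for $v$ gives
$$\|v-wF\|_\phi\lesssim\ell_n/n,\qquad\|v-wF\|_n^2\lesssim\delta^3.\tag{14}$$
The second gives $\|v\|_\infty\le2t_0\le w_-$. Together with (13), it also gives
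$$P_nv^4\le8P_n\min(F^4,t_0^4)+8t_0^2\|\zeta\|_n^2\lesssim\delta^3.$$
Since $\|v\|_\infty\le w_-$, there is a vector $q$ with $m(q)=\bar Q_0+v$ and $|q-Q_0|\le|v|/w_-\le1$ pointwise. Taylor's theorem gives $|q-Q_0-v/w|\lesssim v^2$. Hence
$$\|Q_0+F-q\|_n^2\lesssim\delta^3.\tag{15}$$

*Step 5: comparison.* The function $Q^\circ=Q_0+F$ has variation norm at most $V+R\le C$, so $P_nL(Q_n)\le P_nL(Q^\circ)$. Up to a term that does not depend on $Q$,
$$P_nL(Q)=P_nB(Q,q)-\langle\varepsilon-v,Q\rangle.$$
By (9), therefore,
$$\tfrac12\|m(Q_n)-\bar Q_0-v\|_n^2\le\tfrac12\|Q^\circ-q\|_n^2+\langle\varepsilon-v,Q_n-Q^\circ\rangle .$$
The first term on the right is $\lesssim\delta^3$ by (15). In the second, replace $\varepsilon-v$ by $Z-wF$. By Lemma 2 and (14), this costs $\lesssim C\ell_n/n=\delta^3$. Finally, by (11) and Step 2,
$$\langle Z-wF,Q_n-Q_0-F\rangle\le(C+V-R)\|Z-wF\|_\phi\le(2V+1)\|Z-wF\|_\phi\lesssim\lambda .$$
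Now (7) follows from (14) and (1). □

## 5 Efficiency of the HAL-MLE for all parameters of regularity above 1/3

**Theorem 2**

**Definitions:** *Let $V+1\le\underline C_n\le\overline C_n\le C_n^{\max}$ be deterministic, and let $C_n\in[\underline C_n,\overline C_n]$ be any data adaptive selector. Put $Q_n=Q_n^{C_n}$, $\delta_n=\delta(\overline C_n)$ and $\lambda_n=\lambda(\underline C_n)$.*

**Assumptions:** *$\|Q_0\|_v\le V$, and $\Psi$ is smooth at $P_0$ with regularity $\gamma$.*

**Conclusion:** *We have $\|\bar Q_n-\bar Q_0\|_{P_0}=O_P(\delta_n)$ and*
$$\Psi(\bar Q_n)-\Psi(\bar Q_0)=P_nD^*+O_P\big(\lambda_n^{(1+\gamma)/2}+\delta_n^2\big).$$
*These bounds are uniform over all $P_0$ and $\Psi$ with given $V$, $M$ and $\gamma$.*

*In particular, the single fit with $C_n=C_n^{\max}$ is efficient at every $P_0\in\mathcal M$ for every smooth parameter of regularity $\gamma>1/3$.*

The proof uses two lemmas, which we state so that they also apply to targeted fits.

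**Lemma 3** *Let $Q$ be a random function with $\|Q\|_v\le\overline C_n$ and $P_n|Q-Q_0|+\|m(Q)-\bar Q_0\|_n=O_P(\delta_n)$. Then $\|\bar Q-\bar Q_0\|_{P_0}=O_P(\delta_n)$. For every smooth $\Psi$ with gradient $h$,*
$$\Psi(\bar Q)-\Psi(\bar Q_0)=P_nD^*-\langle h,Y-m(Q)\rangle+O_P(\delta_n^2).$$

**Proof:** Let $\chi(x,z)$ be 1-Lipschitz in $z$ with $\chi(x,0)=0$, and write $\chi_f(x)=\chi(x,f(x))$. We claim that
$$E\sup_{\|f\|_v\le2\overline C_n}\big\{|(P_n-P_0)\chi_f|-\delta_n(P_n+P_0)|f|\big\}\lesssim\delta_n^2.\tag{16}$$
Treat the two signs separately; both suprema are nonnegative. Symmetrization bounds each expectation by $2E\sup_f\{\langle\sigma,\chi_f\rangle-\delta_nP_n|f|\}$, where $\sigma$ is a vector of independent random signs. The contraction inequality says that replacing $\chi_f$ by $f$ does not decrease such an expectation, even when a term that does not involve $\sigma$ is present (Meir and Zhang, 2003, Lemma 5). By Lemma 1 with $t=\delta_n$, the resulting supremum is at most $2\delta_n^2$ with overwhelming probability. It is always at most $2\overline C_n$. This proves (16).

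Evaluate (16) at $f=Q-Q_0$. The choice $\chi=|z|$ gives $P_0|f|=O_P(\delta_n)$. Hence $(P_n-P_0)\chi_f=O_P(\delta_n^2)$ for each $\chi$. Both $(\bar Q-\bar Q_0)^2/4$ and $h(\bar Q-\bar Q_0)/M$ are of the form $\chi_f$. The first gives the rate. The second gives
$$P_0h(\bar Q-\bar Q_0)=P_nh(\bar Q-\bar Q_0)+O_P(\delta_n^2).$$
Truncation is active only where $|m(Q)-\bar Q_0|>1$, so $P_n|\bar Q-m(Q)|\le\|m(Q)-\bar Q_0\|_n^2=O_P(\delta_n^2)$. The expansion now follows from smoothness of $\Psi$. □

**Lemma 4** *Let $(\log n)^2/n\le\rho_n\le1$ be deterministic. Let $r$ be a random vector with $\|r-\varepsilon+wF_R\|_n^2=O_P(\rho_n)$ for some possibly random $R\le n$.*

1. *If the vector $a$ is a function of $X_1,\dots,X_n$, then $\langle a,r\rangle=O_P(\rho_n^{1/2})\|a\|_n$.*
2. *If also $\|r\|_\phi=O_P(\rho_n)$, and $h$ has regularity $\gamma$, then $\langle h,r\rangle=O_P(\rho_n^{(1+\gamma)/2})$.*

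**Proof:** By (3), with overwhelming probability, $|\langle a,\varepsilon\rangle|$ and all the $|\langle a,wF_R\rangle|$ are at most $2\|a\|_n\,n^{-1/2}\log n$. Part 1 follows by the Cauchy-Schwarz inequality.

For part 2, use (2) with $t=\rho_n^{1/2}$. This gives a deterministic $f$ with $\|h-f\|_{P_0}\le2Mt^\gamma$ and $\|f\|_v\le2Mt^{\gamma-1}$. By Markov's inequality, $\|h-f\|_n=O_P(t^\gamma)$. Apply part 1 to $a=h-f$, and use $|\langle f,r\rangle|\le\|f\|_v\|r\|_\phi$. □

**Proof of Theorem 2:** The function $\delta(C)$ is increasing and $\lambda(C)$ is decreasing. So (5) allows us to apply Lemma 3 to $Q_n$. Likewise, (6) and (7) allow us to apply Lemma 4 to $r=Y-m(Q_n)$ with $\rho_n=\lambda_n$. This proves the expansion.

For $C_n=C_n^{\max}$ we have $\delta_n^2=o(n^{-1/2})$ and $\lambda_n=n^{-3/4+o(1)}$. Finally, $3(1+\gamma)/8>1/2$ exactly when $\gamma>1/3$. □

Using (5) in place of (7) would give the remainder $\delta^{1-\gamma}\lambda^\gamma$. Up to logarithms this equals $n^{-1/2}(n\delta^2)^{1/2-\gamma}$. That argument therefore requires $\gamma>1/2$ however much one undersmooths.

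**Example:** The estimator used in practice is $n^{-1}\sum_i\bar Q_n(1,W_i)$. The function $f=(Q_n-Q_0)(1,\cdot)$ has $\|f\|_v\le2\overline C_n$, and positivity gives $P_0|f|=O_P(\delta_n)$. Apply (16) to the sample $W_1,\dots,W_n$, first with $\chi=|z|$. As in Lemma 3, we obtain $(P_n-P_0)(\bar Q_n-\bar Q_0)(1,\cdot)=O_P(\delta_n^2)$. This proves the following.

**Corollary 1** *Let $P_0\in\mathcal M$ and $C_n=C_n^{\max}$. Suppose that $g_0$ is bounded away from zero and that $1/g_0$ has regularity above $1/3$. Then $n^{-1}\sum_i\bar Q_n(1,W_i)$ is asymptotically linear for $\psi_0=E_0\bar Q_0(1,W)$, with the efficient influence curve $A\varepsilon/g_0(W)+\bar Q_0(1,W)-\psi_0$.*

It suffices, for instance, that $g_0$ be Hölder of order above $\dim(W)/3$. The propensity score is never estimated.

## 6 Sharpness of the thresholds for arbitrary estimators

Let $\mathcal M_0$ consist of the laws under which $X$ is uniform and $Y$ is Bernoulli with mean $q(X)$. Here $q$ depends only on the first coordinate, $1/4\le q\le1/2$ and $\|q\|_v\le1$. Since $m^{-1}$ is Lipschitz on $[1/4,1/2]$, we have $\mathcal M_0\subset\mathcal M$, with a common bound $V$. In this section, integrals and $\|\cdot\|$ refer to Lebesgue measure, and subsets of $[0,1]$ refer to the first coordinate.

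**Theorem 3** *Let $\hat q_n$ be any sequence of square integrable estimators of the regression function.*

1. *There is a $P_0\in\mathcal M_0$ at which $\hat q_n$ is not efficient for some smooth parameter of regularity $1/3$. The parameter can be taken to be $\int\bar Q^2$, or $\int h\bar Q$ with $0\le h\le1$.*
2. *Let $1/3\le\gamma<1/2$. Suppose that $\|\hat q_n-\bar Q_0\|=O_P(n^{-\kappa})$ at every $P_0\in\mathcal M_0$, for some $\kappa>\gamma/(1+\gamma)$. Then there are $P_0\in\mathcal M_0$ and $0\le h\le1$ of regularity $\gamma$ such that $\hat q_n$ is not efficient for $\int h\bar Q$ at $P_0$.*

Neither $P_0$ nor the parameter depends on $n$. The proof places sparse bumps at the noise level. An estimator can reproduce their total mass only by also fitting the noise everywhere else.

**Lemma 5** *Let $q^0$ equal $1/4$ on $kN$ disjoint intervals of length $1/(2kN)$, called cells and grouped into $k$ blocks of $N$. Choose one cell from each block, uniformly and independently, and let $E$ be their union. Draw $n$ observations with uniform $X$ and Bernoulli mean $q^0+aI_E$, where $0<a\le1/4$ and $na^2=kN$. Then, for every estimator $\hat q$ and every $\eta>0$,*
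$$P\Big(\|\hat q-q^0\|\le\eta a,\ \int_E(\hat q-q^0)\ge\frac a{4N}\Big)\le4e^3\eta.\tag{17}$$
*If $k=N$, the likelihood ratio of the marginal law of the data, relative to their law under $q^0$, has second moment bounded by an absolute constant.*

**Proof:** Let $\mathbb E^0$ denote expectation under $q^0$. Let $U_i$ be the likelihood ratio for raising $q^0$ by $a$ on cell $i$. Both $\chi^2$-divergences between Bernoulli$(1/4)$ and Bernoulli$(1/4+a)$ are at most $6a^2$. Hence, for all $i,i'$,
$$\mathbb E^0(U_i^2/U_{i'})\le\{1+6a^2/(kN)\}^n\le e^6.$$
The posterior probability that cell $i$ was chosen is $\pi_i=U_i/\sum_{i'}U_{i'}$, where the sum runs over the block of $i$. Under $q^0$, the blocks are independent given the covariates. By the inequality between arithmetic and harmonic means,
$$\mathbb E\pi_i^2=\frac1N\mathbb E^0\frac{U_i^2}{\sum_{i'}U_{i'}}\le\frac1{N^3}\sum_{i'}\mathbb E^0\frac{U_i^2}{U_{i'}}\le\frac{e^6}{N^2}.$$
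Let $\pi$ equal $\pi_i$ on cell $i$ and zero elsewhere. Then $\mathbb E\|\pi\|\le e^3/N$. The posterior mean of $\int_E|\hat q-q^0|$ is at most $\|\pi\|\,\|\hat q-q^0\|$. Markov's inequality gives (17).

For the last claim, let $E'$ be an independent copy of $E$. The number $J$ of shared cells is Binomial$(k,1/N)$. The second moment is at most
$$\mathbb E\{1+6a^2J/(2kN)\}^n\le\mathbb Ee^{3J}\le\exp(e^3k/N).\qquad\square$$

**Proof of Theorem 3:** In part 1, put $\gamma=1/3$. In either part, suppose that the assertion is false.

*Step 1: a random regression function and gradient.* Let $\alpha=1/\gamma-2\in(0,1]$. Let $k_1<k_2<\cdots$ be powers of two, to be chosen successively large. Let $N_j\le k_j$ be the power of two in $[k_j^\alpha,2k_j^\alpha)$, and put
$$a_j=\frac{2^{-j-2}}{k_j},\qquad n_j=\frac{k_jN_j}{a_j^2},\qquad b_j=\Big(\frac{N_j}{k_j}\Big)^{1/2}.$$
Note that $b_ja_j/N_j=n_j^{-1/2}$. We require $\sum_j1/N_j\le1$ and $n_ja_{j+1}\le1/j$.

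We draw disjoint sets $E_j$ of measure $1/(2N_j)$ in turn. Given $E_1,\dots,E_{j-1}$, the rest of $[0,1)$ has measure at least $1/2$, and it is a union of half-open dyadic intervals of length $1/(2k_jN_j)$. Take the leftmost $k_jN_j$ of these as cells, and draw $E_j$ as in Lemma 5. With independent fair coins $s_j\in\{0,1\}$, define
$$q_j=\frac14+\sum_{i\le j}a_iI_{E_i},\qquad q=\lim_jq_j,\qquad h=\sum_js_jb_jI_{E_j}.$$
Since $\|I_{E_j}\|_v\le2k_j$, the functions $q_j$ and $q$ define laws in $\mathcal M_0$. Also $0\le h\le1$, and
$$\|b_jI_{E_j}\|\le k_j^{-1/2},\qquad\|b_jI_{E_j}\|_v\le3k_j^{(1+\alpha)/2}.$$
Keep only the terms of $h$ with $k_j\le t^{-2\gamma}$. Summing geometric series shows that the error is $\lesssim t^\gamma$ and the variation norm is $\lesssim t^{-\gamma(1+\alpha)}=t^{\gamma-1}$. So every realization of $h$ has regularity $\gamma$.

We have $\|q-q_j\|_\infty\le a_{j+1}$. The laws of $n_j$ observations under $q$ and under $q_j$ are therefore within $1/j$ in total variation, and we may pass between them. Below, probabilities also average over $(q,h)$ unless a law is specified.

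*Step 2: the estimator stays below the height of the bumps.* We show that the $k_j$ can be chosen so that
$$\|\hat q_{n_j}-q_{j-1}\|/a_j\to0\quad\text{in probability}.\tag{18}$$

In part 2, we have $n_j\ge k_j^{3+\alpha}$ and $\kappa(3+\alpha)>1$. So $n_j^{-\kappa}=o(a_j)$ if the $k_j$ grow fast enough. By dominated convergence, $\|\hat q_{n_j}-q\|/a_j\to0$ in probability. Since $\|q-q_{j-1}\|\le a_jN_j^{-1/2}+a_{j+1}=o(a_j)$, we obtain (18).

In part 1, fix any $P_0\in\mathcal M_0$. By supposition, $\hat q_n$ is efficient for $\int\bar Q^2$ and for the linear parameter with weight $\bar Q_0$. Their linear terms cancel in the identity
$$\|\hat q_n-\bar Q_0\|^2=\int(\hat q_n^2-\bar Q_0^2)-2\int\bar Q_0(\hat q_n-\bar Q_0).$$
Hence $\|\hat q_n-\bar Q_0\|=o_P(n^{-1/4})$.

In this part $N_j=k_j$, and so $n_j^{-1/4}=2^{(j+2)/2}a_j$. Once $k_1,\dots,k_{j-1}$ are fixed, $q_{j-1}$ takes finitely many values. Under each of the corresponding laws, the event $\|\hat q_{n_j}-q_{j-1}\|>a_j/j$ has probability tending to zero as $k_j\to\infty$. By the last claim of Lemma 5 and the Cauchy-Schwarz inequality, the same is true under the random $q_j$. Choose $k_j$ so that this probability is at most $1/j$. This gives (18).

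*Step 3: the contradiction.* Consider the linear functional
$$\Delta_j(f)=\int f(\hat q_{n_j}-q)-P_{n_j}f(Y-q).$$
On $E_j$ we have $q=q_{j-1}+a_j$. By (17) and (18), with probability tending to 1,
$$b_j\int_{E_j}(\hat q_{n_j}-q)\le-\frac{b_ja_j}{4N_j}=-\frac1{4\sqrt{n_j}} .$$
The variable $P_{n_j}b_jI_{E_j}(Y-q)$ has second moment at most $1/(n_jk_j)$. So $|\Delta_j(b_jI_{E_j})|\ge n_j^{-1/2}/5$ with probability tending to 1.

The coin $s_j$ is independent of the sets, the data and the other coins. Changing it changes $\Delta_j(h)$ by $\pm\Delta_j(b_jI_{E_j})$. Hence
$$\liminf_jP\big(|\Delta_j(h)|\ge n_j^{-1/2}/10\big)\ge1/2.$$
Efficiency for every realization of $(q,h)$ would make this probability tend to zero, by dominated convergence. This is a contradiction. □

Theorems 2 and 3 together give the table in the introduction.

**Corollary 2**

1. *An estimator that is efficient at every $P_0\in\mathcal M$ for every smooth parameter of regularity $\gamma$ exists if and only if $\gamma>1/3$.*
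2. *Let $0\le a<1/4$ and $C_n=(V+1)n^a$, with $V$ large enough to cover $\mathcal M_0$. On $\{\|Q_0\|_v\le V\}$, the HAL-MLE converges at rate $n^{-(1-a)/3+o(1)}$ and is efficient for all smooth parameters of regularity $\gamma>(1-a)/(2+a)$. No estimator with this rate has that property for any $\gamma<(1-a)/(2+a)$.*

**Proof:** Part 1 combines Theorem 2 with part 1 of Theorem 3. In part 2 we have $\lambda_n=n^{-(2+a)/3+o(1)}$, so Theorem 2 gives the first claim. The inequality $\gamma<(1-a)/(2+a)$ is equivalent to $\gamma/(1+\gamma)<(1-a)/3$, so Theorem 3 gives the second. □

In particular, consider any selector that keeps the rate $n^{-1/3}$ up to logarithms, with or without targeting. For it, the sufficient conditions for global efficiency in van der Laan (2019, Theorems 3 and 4) cannot hold at every $P_0$ for all bounded gradients.

## 7 Efficiency of targeted fits for their target and for other parameters

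In this section we use squared error loss, so $m(q)=q$ and $w=1$. We take $C_n=C_n^{\max}$, with the corresponding $Q_n$, $\delta_n$, $\lambda_n$ and $F=F_R$. Put $\rho_n=\lambda_n\log n=n^{-3/4+o(1)}$, and note that $\rho_n\le\delta_n^2$.

**The target.** Let $\Psi_H$ be smooth at $P_0\in\mathcal M$ with gradient $H$. No regularity of $H$ is assumed. Let $H_n$ be any estimator of $H$ that is a function of $X_1,\dots,X_n$ and satisfies
$$\|H_n-H\|_n=O_P(n^{-\kappa})\quad\text{for some }\kappa>1/8.\tag{19}$$
If $H$ is known, we take $H_n=H$. By density, there are deterministic $\tilde H_n$ with $\|\tilde H_n\|_v\le\log n$ and $\|\tilde H_n-H\|_{P_0}\to0$. Then $\|H_n-\tilde H_n\|_n=o_P(1)$.

Call a random $Q$ *close to $Q_n$* if $\|Q\|_v\le C_n$ and $\|Q-Q_n\|_n^2=O_P(\rho_n)$. Lemma 3 applies to such a $Q$. Moreover, (7), (19) and part 1 of Lemma 4 give $\langle H-H_n,Y-Q\rangle=o_P(n^{-1/2})$. Therefore, for $Q$ close to $Q_n$,
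$$\bar Q\text{ is efficient for }\Psi_H\iff\langle H_n,Y-Q\rangle=o_P(n^{-1/2}).\tag{20}$$

### 7.1 The T-HAL-MLE

The T-HAL-MLE of van der Laan (2019), with our bound $C_n$, is
$$Q_n^*=\arg\min\{P_nL(Q):\|Q\|_v\le C_n,\ \langle H_n,Y-Q\rangle=0\}.$$
Let $\beta_n=\langle H_n,Y-Q_n\rangle$. By (20), the untargeted HAL-MLE is efficient for the target exactly when $\beta_n=o_P(n^{-1/2})$.

**Theorem 4**

**Assumptions:** *Condition (19) holds and $P_0H^2>0$.*

**Conclusion:** *$Q_n^*$ exists with probability tending to 1, and $\bar Q_n^*$ is efficient for $\Psi_H$. For every smooth $\Psi$ whose gradient $h$ has regularity above $1/3$,*
$$\Psi(\bar Q_n^*)-\Psi(\bar Q_0)=P_nD^*+\Big\{\frac{P_0hH}{P_0H^2}+o_P(1)\Big\}\beta_n+o_P(n^{-1/2}).$$
*Thus, if $P_0hH\ne0$, the T-HAL-MLE is efficient for $\Psi$ if and only if the untargeted HAL-MLE is already efficient for $\Psi_H$.*

**Proof:** Let $Q^t$ be the HAL-MLE for the outcome $Y+tH_n$, and let $r^t=Y+tH_n-Q^t$. A convex projection and its residual map are both nonexpansive. So $\|Q^t-Q_n\|_n$ and $\|r^t-r^0\|_n$ are at most $|t|\,\|H_n\|_n$. All bounds below are uniform in $|t|\le\rho_n^{1/2}$.

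For these $t$, the function $Q^t$ is close to $Q_n$. Arguing as in (10) and using (8),
$$(C_n-V)\|r^t\|_\phi\le\langle\varepsilon+tH_n,Q^t-Q_0\rangle=O_P(\delta_n^2).$$
So $\|r^t\|_\phi=O_P(\lambda_n)$. Splitting $H_n$ into $H_n-\tilde H_n$ and $\tilde H_n$ gives
$$|\langle H_n,r^t-r^0\rangle|\le o_P(1)|t|+O_P(\lambda_n\log n).$$
Consequently,
$$\langle H_n,Y-Q^t\rangle=\langle H_n,r^t\rangle-t\|H_n\|_n^2=\beta_n-t\{P_0H^2+o_P(1)\}+o_P(n^{-1/2}).$$
The left side is continuous in $t$. By part 1 of Lemma 4, $\beta_n=O_P(\lambda_n^{1/2})=o_P(\rho_n^{1/2})$. So with probability tending to 1, the left side has a zero $t_n$ with $|t_n|\le\rho_n^{1/2}$, and
$$t_n=\{1+o_P(1)\}\beta_n/P_0H^2+o_P(n^{-1/2}).$$
On the constraint set of the T-HAL-MLE, $\|Y+t_nH_n-Q\|_n^2-\|Y-Q\|_n^2$ is constant. Hence $Q_n^*=Q^{t_n}$ on the sample. Efficiency for $\Psi_H$ follows from (20).

Finally, $Y-Q_n^*=r^{t_n}-t_nH_n$. Part 2 of Lemma 4 gives $\langle h,r^{t_n}\rangle=o_P(n^{-1/2})$. The expansion now follows from Lemma 3. □

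The unfavorable case does occur. On $\mathcal M_0$, the HAL-MLE is efficient for $\int\bar Q^2$ by Theorem 2. By Theorem 3, it is therefore inefficient at some $P_0$ for some $\int H\bar Q$ with $0\le H\le1$. Necessarily $P_0H>0$. At this $P_0$, the T-HAL-MLE targeted at $H$ is inefficient even for the mean of $Y$, whose gradient is $h=1$.

The Lagrange multiplier $t_n$ plays the role of the product of penalty weight and constraint value that van der Laan (2019, Section 7) assumes to be $o_P(n^{-1/2})$. The proof shows that $t_n$ is this small exactly when targeting is unnecessary.

### 7.2 A targeting step that preserves global efficiency

The T-HAL-MLE stays close to $Q_n$, but it can lose the score bound (6). We therefore impose that bound, and use the efficient influence curve equation as the objective. Let $H$ and $H_n$ now have finitely many components, one for each target. Define
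$$\mathcal C_n=\{Q:\ \|Q\|_v\le C_n,\ \ \|Q-Q_n\|_n^2\le\rho_n,\ \ \|Y-Q\|_\phi\le\rho_n\},$$
$$Q_n^{**}=\arg\min_{Q\in\mathcal C_n}|P_nH_n(Y-Q)| .$$
Set $Q_n^{**}=Q_n$ if $\mathcal C_n$ is empty. This is a convex program in the HAL coefficients.

**Theorem 5**

**Assumption:** *Each component of $H_n$ satisfies (19).*

**Conclusion:** *$\bar Q_n^{**}$ is efficient for each of the targets, and for every smooth parameter of regularity above $1/3$.*

**Proof:** By (6) and (7), the function $Q^\circ=Q_0+F$ lies in $\mathcal C_n$ with probability tending to 1. Any random element of $\mathcal C_n$ is close to $Q_n$, and its residual satisfies both hypotheses of Lemma 4. Lemmas 3 and 4 therefore give efficiency for all parameters of regularity above $1/3$.

Since $C_n$ is deterministic, $\varepsilon$ and $F$ are sub-Gaussian given the covariates. For each target, (6) then gives
$$\langle H_n,Y-Q^\circ\rangle=\langle H_n-\tilde H_n,\varepsilon-F\rangle+\langle\tilde H_n,\varepsilon-F\rangle=O_P(n^{-1/2})\|H_n-\tilde H_n\|_n+O_P(\lambda_n\log n).$$
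The right side is $o_P(n^{-1/2})$. The objective at $Q_n^{**}$ is no larger than at $Q^\circ$, so (20) applies to each target. □

**Example:** For the treatment specific mean, take $H_n=A/g_n(W)$, where $g_n$ is any regression of $A$ on $W$ that is bounded away from zero. This is a function of $X_1,\dots,X_n$, so no sample splitting and no entropy condition on $g_n$ are needed. Condition (19) holds if $\|g_n-g_0\|_n=O_P(n^{-\kappa})$ for some $\kappa>1/8$. The usual Cauchy-Schwarz bound on the remainder, with the rate $n^{-1/3}$ for the outcome regression, asks for $\kappa>1/6$.

If this were the only parameter of interest, the balancing weights of Hirshberg and Wager (2021) would avoid any rate condition on $g_n$. Theorem 5 provides one fitted function that serves the target and all the other parameters together.

## 8 Discussion

For regression functions of finite sectional variation norm, the limit of global efficiency is regularity $1/3$, and the HAL-MLE reaches it. The limit comes from two opposing requirements. Quadratic parameters force an $L^2$-error below $n^{-1/4}$. Rough linear parameters need a small bias, which can only be obtained by fitting more noise. Finitely many rougher targets can be added at no first order cost, provided that the targeting step retains the score bounds of the HAL-MLE.

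The results have a definite scope. They concern regression losses with a canonical link, and squared error loss in Section 7. They are proved for the minimizer over the full variation ball, and do not cover implementations with a reduced set of knots. The logarithmic factors have not been optimized, so $C_n^{\max}$ describes an order of growth and is not a finite sample recommendation. We have not settled the boundary case in part 2 of Corollary 2. Nor have we determined what the HAL-MLE achieves for linear parameters alone when its bound exceeds $n^{1/4}$.

## Appendix

### A Proof of Lemma 2

Condition on the $X_i$, and let $\sigma_i^2=E\varepsilon_i^2$. By (4), the vectors $b_i=K^{-1/2}\Gamma e_i\in\mathbb R^p$ have unit length. Matrix norms are operator norms.

**Embedding.** By Skorokhod's theorem (Kallenberg, 2002, Chapter 14), we may take $\varepsilon_i=\omega_i(\tau_i)$, independently over $i$. Here $\omega_i$ is a Brownian motion, $\tau_i$ is its exit time from an independent random subinterval of $[-1,1]$, and $E\tau_i=\sigma_i^2$. Comparison with the exit time from $[-1,1]$ gives $P(\tau_i>s)\lesssim e^{-s}$. Define
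$$J_s=\sum_ib_i\,\omega_i(s\wedge\tau_i),\qquad\hat\Sigma_s=\sum_iI(\tau_i>s)b_ib_i^\top,\qquad\Sigma_s=E\hat\Sigma_s .$$
The martingale $J$ has covariation $\hat\Sigma_s\,ds$. Let $\Pi_s$ be the projection onto the range of $\hat\Sigma_s$, and let $\omega'$ be an independent $p$-dimensional Brownian motion. Using the pseudoinverse, put
$$d\tilde\omega_s=(\hat\Sigma_s^{1/2})^+dJ_s+(I-\Pi_s)\,d\omega'_s .$$
By Lévy's characterization, $\tilde\omega$ is a Brownian motion, and $dJ_s=\hat\Sigma_s^{1/2}d\tilde\omega_s$.

The vector $G=\int_0^\infty\Sigma_s^{1/2}d\tilde\omega_s$ is centered Gaussian with covariance $\sum_i\sigma_i^2b_ib_i^\top$. By sampling from a conditional Gaussian law, we may therefore write $G=\sum_iZ_ib_i$, with $Z$ distributed as in the lemma. By (4),
$$n\langle\varepsilon-Z,\phi_u\rangle=K^{1/2}\int_0^\infty\theta_u^\top(\hat\Sigma_s^{1/2}-\Sigma_s^{1/2})\,d\tilde\omega_s .\tag{21}$$
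The right side has quadratic variation at most $K^2\Xi$, where $\Xi=\int_0^\infty\|\hat\Sigma_s^{1/2}-\Sigma_s^{1/2}\|^2ds$.

**Concentration of the square root.** Fix $s$ and drop it from the notation. For $\mu>0$, let
$$\Delta_\mu=(\Sigma+\mu I)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\mu I)^{-1/2}.$$
The difference $(\Sigma+\mu I)^{-1}-(\hat\Sigma+\mu I)^{-1}$ always has norm at most $1/\mu$. It equals
$$(\Sigma+\mu I)^{-1/2}\{I-(I+\Delta_\mu)^{-1}\}(\Sigma+\mu I)^{-1/2},$$
so its norm is at most $2\|\Delta_\mu\|/\mu$ when $\|\Delta_\mu\|\le1/2$. The identity $\sqrt x=\pi^{-1}\int_0^\infty x(x+\mu)^{-1}\mu^{-1/2}d\mu$ now gives
$$\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\frac1\pi\int_0^\infty\min(1,2\|\Delta_\mu\|)\,\mu^{-1/2}d\mu .\tag{22}$$

With $c_i=(\Sigma+\mu I)^{-1/2}b_i$, we have $\Delta_\mu=\sum_i\{I(\tau_i>s)-P(\tau_i>s)\}c_ic_i^\top$. The summands are independent and centered, with norm at most $1/\mu$. Their second moments sum to at most $\mu^{-1}\sum_iP(\tau_i>s)c_ic_i^\top\preceq\mu^{-1}I$.

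Consider any sum of independent centered symmetric $p\times p$ matrices, each of norm at most $a$, whose second moments sum to at most $vI$. By the matrix Bernstein inequality, its norm exceeds $x$ with probability at most $2p\exp\{-x^2/(2v+2ax/3)\}$ (Tropp, 2012, Theorem 1.4). Hence $P(\|\Delta_\mu\|>x)\le2pe^{-3\mu x^2/8}$ for $x\le1$, and so
$$E\min(1,2\|\Delta_\mu\|)^2\lesssim(\log n)/\mu.$$

Apply Minkowski's inequality to (22). Use the bound $1$ for $\mu\le1$, the last display for $1<\mu\le n^2$, and $\|\Delta_\mu\|\le n/\mu$ for $\mu>n^2$. This gives
$$E\|\hat\Sigma_s^{1/2}-\Sigma_s^{1/2}\|^2\lesssim(\log n)^3.$$
The same expectation is at most $E\|\hat\Sigma_s\|+\|\Sigma_s\|\le2\sum_iP(\tau_i>s)\lesssim ne^{-s}$. Splitting the integral at $s=\log n$ gives $E\Xi\lesssim(\log n)^4$.

**Conclusion.** By Markov's inequality, $\Xi\le(\log n)^5$ with probability $1-O(1/\log n)$. For a continuous martingale started at zero, the probability that it exceeds $x$ in absolute value while its total quadratic variation is at most $y$ is bounded by $2e^{-x^2/(2y)}$. Apply this to the at most $(n+1)^d$ martingales in (21), with $y=K^2(\log n)^5$ and $x$ a large multiple of $K(\log n)^3$. With probability $1-O(1/\log n)$, we obtain
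$$n\|\varepsilon-Z\|_\phi\lesssim K(\log n)^3\lesssim\ell_n.\qquad\square$$
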